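\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ngr}{\vartriangleleft}
\newcommand{\nls}{\vartriangleright}

\title{Every Short Game Value Occurs in Colored Arc Kayles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Colored Arc Kayles, introduced by Hanaka, Kiya, Ono, and Yoshiwatari, is a common generalization of Cram, Domineering, and Arc Kayles. Two players build a matching in an edge-colored graph, and the colors determine who may take each edge. In this paper, we ask which game values this matching structure allows. We show that, under normal play, it allows all of them: every short partizan game is equal, in Conway's sense, to a position of BW-Arc Kayles on a connected graph of treewidth at most two. In particular, planar graphs suffice, and gray edges add no values. The construction is explicit. For a game born by day $b\ge1$ with at most $q$ options in each position, it uses $(2qb)^{O(b)}$ vertices. It follows that strong placement games, and Node Kayles with black and white vertices, also attain every short game value. Our graphs have unbounded degree and need not be bipartite, so the result does not extend to Domineering.

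\medskip\noindent
\textbf{\textit{Keywords---}} Arc Kayles, Combinatorial Game Theory, Universal Ruleset, Strong Placement Game, Treewidth.
\end{abstract}

\section{Introduction}
\subsection{Background and Motivation}
In Colored Arc Kayles~\cite{HKOY}, two players alternately take an edge of a graph and delete its ends. Black may take black or gray edges, and White may take white or gray edges. The game is Arc Kayles when all edges are gray, and it is called BW-Arc Kayles when none is. Cram and Domineering are the corresponding games on grids.

Hanaka et al.~\cite{HKOY} give several winner determination algorithms. Their algorithm for trees treats the uncolored game, where Sprague--Grundy theory replaces each component by a nimber. With colors, the information that must be kept about a component is its value in Conway's group of short games. This leads to the question that we study: \emph{which values can a component have?}

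There are reasons to expect restrictions. In a general game, a move may create entirely new options, and it may cancel all the options of the previous position. In a game with a matching structure, every edge that is ever played is available from the start, and a move cancels only the edges at two vertices. We show that these constraints exclude no value.

\subsection{Related work}
\subsubsection{Arc Kayles and its colored versions}
The algorithms of~\cite{HKOY} are improved in~\cite{HKLOY}. BW-Arc Kayles, also known as Partizan Arc Kayles, is PSPACE-complete~\cite{BLT}, even on planar graphs of maximum degree three~\cite{TY}. Bonnet~\cite{Bonnet} proves that Arc Kayles itself is PSPACE-complete. These reductions control the winner of a position, whereas our question concerns its behavior in every disjunctive sum.

Two earlier results on values are closest to ours. Dailly, Gledel, and Heinrich~\cite{DGH} show that the Grundy values of Arc Kayles are unbounded. Huntemann, McKay, and Tennenhouse~\cite{HMT} construct, for each positive integer $n$, a black and white tree of value $\{n\mid -n\}$, and conclude that the temperature of BW-Arc Kayles is unbounded. From these papers we borrow the ideas of attaching repeated copies of smaller positions to a new vertex and of letting copies cancel each other.

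\subsubsection{Universal rulesets}
A ruleset is \emph{universal} if every short game is equal to one of its positions. Carvalho and Santos~\cite{CS} prove this for a generalization of Konane, Suetsugu~\cite{Suetsugu} for Turning Tiles, and Clow and McKay~\cite{CM} for Digraph Placement. We follow their general plan of building a position recursively from positions for its options.

In those rulesets, the legality of a sequence of moves depends on its order. BW-Arc Kayles is a \emph{strong placement game}: the moves of a legal sequence can be made in any order. Huntemann~\cite{Huntemann} realizes all short numbers and nimbers, among other values, by strong placement games, and raises the question of whether this class is universal. We know of no earlier answer.

\subsection{Our contribution}
We prove that BW-Arc Kayles is universal on connected graphs of treewidth at most two (Theorem~\ref{thm:main}). Thus the nimbers and switches obtained in~\cite{DGH,HMT} extend to all short values, although we do not keep the restriction to trees in~\cite{HMT}. The theorem also answers Huntemann's question affirmatively.

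The idea is as follows. We represent a game by a vertex whose edges lead to gadgets for its options. Each gadget has two distinguished vertices that represent opposite games, up to an integer. They cancel while both are present, and deleting one activates the other. The difficulty is that the opponent can play inside a gadget before it is activated. If such a move can only be answered by an exact cancellation, he can destroy any number of copies for free.

To prevent this, we let the two vertices share their own gadgets. After a premature move, the reply can enter either the same gadget or a different copy, and the two results differ by exactly one move. Each gadget has an owner, and we orient this difference so that a premature attack by the other player costs him a move.

Section~\ref{sec:construction} defines the graph, Section~\ref{sec:strategy} determines its value, and Section~\ref{sec:main} derives the theorem and its consequences.

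\section{Preliminaries}
\subsection{Notations and terminology}
All games are short and use normal play. Black (she) is Left and White (he) is Right. We use the following standard facts; see~\cite[Chapter~II]{Siegel}.

Game values form a partially ordered abelian group under disjunctive sum. We have $x\ge0$ if and only if Black wins $x$ moving second. We write $x\nls y$, or $y\ngr x$, for $x\not\le y$. Then $x\nls0$ if and only if $x$ has a Black option that is at least $0$. Every Black option $y$ of $x$ satisfies $y\ngr x$, and every White option satisfies $y\nls x$. If $x\ge0$ and $y\nls0$, then $x+y\nls0$. A game born by day $b$ lies between $-b$ and $b$.

The Number Translation Theorem states that if $z=\{z^{\mathrm B}\mid z^{\mathrm W}\}$ is not equal to a number and $n$ is a number, then
\begin{equation}\label{eq:translation}
z+n=\{z^{\mathrm B}+n\mid z^{\mathrm W}+n\}.
\end{equation}
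When $n$ is an integer, \eqref{eq:translation} also holds for a non-integer number $z$ in canonical form, since that form is $\{z-2^{-j}\mid z+2^{-j}\}$, where $2^j$ is the denominator of $z$.

\subsection{BW-Arc Kayles}
A position is a finite simple graph whose edges are black or white. A player moves by taking an edge of his or her color and deleting both ends. A player with no move loses. We identify a graph with the game played on it. Disjoint union is then disjunctive sum, and swapping the colors is negation.

Throughout, ``value'' means Conway's value. This is finer than the relation ``same game value'' of~\cite{HKOY}, which compares only the winners.

\section{Construction of the graph}\label{sec:construction}
In this section, we fix a non-integer game $X$ in canonical form, of birthday $b\ge1$, and construct a graph $\Gamma$. Its value will differ from $X$ by a known integer. We first describe the games that its vertices represent.

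\begin{definition}
A \emph{label} is either an integer or a formal sum $z+n$, where $n$ is an integer and $z$ is a non-integer subposition of $X$ or $-X$. The Black (resp., White) options of $z+n$ are the labels $z'+n$, where $z'$ is a Black (resp., White) option of $z$. Here $z'+n$ is an integer label if $z'$ is an integer. Integer labels have their usual options: $n-1$ for Black if $n>0$, and $n+1$ for White if $n<0$.
\end{definition}

Labels are closed under negation and under adding integers. By~\eqref{eq:translation}, each label is equal to the game defined by its options. The next fact is standard.

\begin{lemma}\label{lem:incentive}
Every label $x$ other than a nonpositive integer has a Black option $y\ge x-1$.
\end{lemma}
\begin{proof}
This is clear for positive integers. For $x=z+n$, let $k$ be the least integer with $z\le k+1$. Then $z-k\nls0$. By~\eqref{eq:translation}, some Black option $z'$ of $z$ satisfies $z'\ge k\ge z-1$.
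\end{proof}

The graph is organized as a rooted tree of \emph{cells}, and each vertex $v$ of a cell has a label $\omega(v)$. The root cell consists of one vertex $\rho$, with $\omega(\rho)=X$, and has no owner. Every other cell $c$ consists of two vertices and has an \emph{owner} and a \emph{base} $\beta_c\in\{1,-1\}$. We call $c$ a Black or White cell according to its owner, and put $\sigma_c=1$ or $\sigma_c=-1$, respectively. For $v\in c$, the other vertex of $c$ is denoted by $\bar v$. We call $c$ \emph{terminal} if both of its labels are the integer $\sigma_c$.

Let
\[
M=(4b+1)(2b+2)+2.
\]
For every non-terminal cell $p$, every $v\in p$, every player $Q$, and every option $y$ of $\omega(v)$ for $Q$, we create $M$ children of $p$. Each such child $c=\{u,\bar u\}$ is built as follows.
\begin{enumerate}
\item The owner of $c$ is $Q$. If $Q$ owns $p$, then $\beta_c=-\beta_p$. Otherwise, $\beta_c=\sigma_c$.
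\item The \emph{front} $u$ has label $\sigma_c-y$, and the \emph{rear} $\bar u$ has label $\beta_c+y$.
\item We add the \emph{option edge} $vu$, in the color of $Q$. If $Q$ owns $p$, we also add the \emph{mirror edge} $\bar v\bar u$, in the other color.
\item If $\beta_c=-\sigma_c$, we add the \emph{link} $u\bar u$, in the color of $Q$'s opponent.
\item If $c$ is terminal, we add a new unlabeled \emph{spare vertex} and join it to $u$ and $\bar u$ by two \emph{spare edges}, in the color of $Q$.
\end{enumerate}
When $Q$ is Black, we call these $M$ children the \emph{supply} $S(v,y)$. Finally, we attach a leaf to $\rho$ by a black edge if $X\nls0$, and a leaf by a white edge if $X\ngr0$. At least one leaf is attached, since $X\ne0$. This completes $\Gamma$.

Every non-root cell $c=\{u,\bar u\}$ satisfies
\begin{equation}\label{eq:sum}
\omega(u)+\omega(\bar u)=\beta_c+\sigma_c.
\end{equation}
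In particular, either both labels are integers or neither is. A terminal cell has $\beta_c=\sigma_c$ and no link.

\begin{lemma}\label{lem:structure}
The construction has the following properties.
\begin{enumerate}
\item[(a)] Let $c$ be a child of a cell with integer labels. If $c$ is Black, the label of its rear is at least that of its front. If $c$ is White, the label of its rear is a nonpositive integer.
\item[(b)] Every cell has depth at most $2b$, where the root has depth $0$.
\item[(c)] The graph $\Gamma$ is connected and has treewidth at most two.
\end{enumerate}
\end{lemma}
\begin{proof}
For a cell with integer labels, let its \emph{spread} be half the absolute difference of the labels. By~\eqref{eq:sum}, this is an integer. A cell of spread $0$ is terminal or has labels $0,0$, so it has no children. For a Black cell $p$ of spread $m\ge1$, the children have the following labels, written as (rear, front).
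\[
\begin{array}{c|c|c|c}
\beta_p&\text{labels of }p&\text{Black children}&\text{White children}\\\hline
-1&m,\ -m&(m,\ 2-m)&(-m,\ m-2)\\
1&1+m,\ 1-m&(m-1,\ 1-m)&(1-m,\ m-3),\text{ only if }m\ge2
\end{array}
\]
The table for a White cell is obtained by swapping colors and negating all numbers. Thus the rear has the larger label in a Black child and the smaller label in a White child, with ties allowed. The labels of a White cell sum to $0$ or $-2$, so (a) follows. The table also shows that every child has spread at most $m-1$.

By induction, a non-integer label at depth $j$ has the form $z+n$, with $|n|\le j$ and $z$ born by day $b-j$. Hence the first cell with integer labels on any branch has depth $j\le b$. It is created for an option $y$ with $|y|\le(b-j)+(j-1)$, so its spread is at most $|y|+1\le b$. This proves (b).

The two vertices of a cell with a link or a spare vertex are clearly connected. Any other non-root cell $p$ has label sum $2\sigma_p$. Hence one of its vertices $v$ has an option for the owner. The resulting child has a link, which gives a path $v,u,\bar u,\bar v$. Together with the option edges, this proves connectivity.

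For a tree decomposition, start with one bag for each cell. Join the bags of a cell $p\ni v$ and a child $\{u,\bar u\}$ created for $v$ through the bags $p\cup\{u\}$ and $(p\setminus\{v\})\cup\{u,\bar u\}$. Add one bag for each spare vertex with its two neighbors, and one for each leaf of $\rho$ with $\rho$. All bags have size at most three.
\end{proof}

We say that an option edge or mirror edge \emph{goes down} from the parent and \emph{enters} the child. At most one white edge enters any cell. If $e=vw$ goes down from $v$ and enters $c$ at $w$, we define its \emph{gain} by
\[
\delta(e)=\sigma_c-\omega(v)-\omega(w).
\]

\begin{lemma}\label{lem:gain}
The option edge for an option $y$ of $\omega(v)$ has gain $y-\omega(v)$. Every white edge $e$ going down from a vertex $v$ satisfies $\delta(e)\nls0$ and $\delta(e)\ge-2b$. Moreover, if $v$ lies in a Black cell, then $\omega(\bar v)$ has a Black option $y'$ with $y'-\omega(\bar v)=-\delta(e)$.
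\end{lemma}
\begin{proof}
The first assertion follows from the label of the front. If $c$ is a child of $p$ with a mirror edge, then $\sigma_c=\sigma_p$ and $\beta_c=-\beta_p$. By~\eqref{eq:sum}, the gains of its option edge and its mirror edge sum to
\[
2\sigma_c-(\beta_p+\sigma_p)-(\beta_c+\sigma_c)=0.
\]
Thus every white edge has gain $\nls0$. Every gain is $1$, $-1$, or a difference of two games born by day $b$, so it is at least $-2b$.

For a white mirror edge, the last assertion is witnessed by the corresponding option edge. For a white option edge with non-integer $\omega(v)$, the two labels have the forms $z+n$ and $-z+n'$. The White option $z'+n$ then corresponds to the Black option $-z'+n'$. Finally, if $\omega(v)$ is a negative integer, then $\delta(e)=1$, and $\omega(\bar v)$ is a positive integer by~\eqref{eq:sum}.
\end{proof}

\section{Winning strategy for the second player}\label{sec:strategy}
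Let $B=\sum_c\beta_c$, where the sum is over all non-root cells. In this section, we show that $\Gamma=X+B$. We do so by giving Black a winning strategy, as the second player, in the sum of $\Gamma$ and $-X-B$. We denote the current position of the latter summand by $Y$.

\subsection{Evaluating a position}
During a play, a cell is \emph{full} if it has two remaining vertices. It is \emph{half} if it has exactly one remaining vertex and has not lost a spare vertex. Otherwise it is \emph{spent}. Thus the root is initially half, and only a terminal cell can be spent while one of its vertices remains. A half cell is \emph{exposed} if a remaining white edge enters it.

The \emph{worth} of a cell $c$ is
\[
\begin{cases}
\beta_c&\text{if $c$ is full},\\
\omega(v)&\text{if $c$ is half and not exposed, with remaining vertex $v$},\\
\omega(v)-1&\text{if $c$ is exposed, with remaining vertex $v$},\\
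0&\text{if $c$ is spent}.
\end{cases}
\]
Let $\Psi$ be the sum of all worths. Initially, $\Psi=X+B$. A move cannot decrease the worth of a cell containing neither of its ends, because it cannot expose that cell.

\begin{lemma}\label{lem:effect}
Suppose that an edge $e$ going down from a cell $p$ is played. Then $\Psi$ changes by at least $\delta(e)$ in each of the following situations:
\begin{enumerate}
\item[(a)] $e$ is white, and $p$ is not a full White cell;
\item[(b)] $e$ is black and enters a full cell, and $p$ is half;
\item[(c)] $e$ is black and enters a full cell, and $p$ is a full Black cell that is not exposed afterwards.
\end{enumerate}
Furthermore:
\begin{enumerate}
\item[(d)] if $e$ is white, $p$ is a full Black cell, and Black replies with an edge of gain $-\delta(e)$ going down from the other vertex of $p$ into a full cell, then the two moves increase $\Psi$ by at least $1$.
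\end{enumerate}
\end{lemma}
\begin{proof}
Write $e=vw$, with $v\in p$ and $w$ in the child $c$. If $p$ is half, its worth changes by at least $-\omega(v)$. If $p$ is a full Black cell, then by~\eqref{eq:sum} its worth changes by $1-\omega(v)$, or by $-\omega(v)$ if it is exposed afterwards.

If $c$ is full, its worth changes by $\sigma_c-\omega(w)$, less $1$ if it is exposed afterwards. It is not exposed afterwards if $e$ is white, or if the move leaves $p$ spent.

Suppose that $e$ is white and $c$ is not full. If $c$ is half, then it is exposed, and its worth changes by $1-\omega(w)\ge\sigma_c-\omega(w)$. If $c$ is spent, then it is terminal, and the change is $0=\sigma_c-\omega(w)$.

Adding the changes for $p$ and $c$ proves (a)--(c). In (d), the worth of $p$ changes in total by $-\beta_p=1-\omega(v)-\omega(\bar v)$. The worths of the two children change by at least $\delta(e)+\omega(v)$ and $-\delta(e)+\omega(\bar v)$, respectively. The sum is $1$.
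\end{proof}

Black must keep her supplies as long as she may need them. The following definition tells her when she can give them up.

\begin{definition}
A cell is \emph{quiet} if it is spent, or it is a full White cell, or none of its remaining vertices has a label with a Black option. A cell is \emph{settled} if it and all its ancestors are quiet, and \emph{unsettled} otherwise.
\end{definition}

We consider the following condition on a position.
\begin{enumerate}
\item[(S)] For every remaining vertex $v$ of an unsettled non-terminal cell and every Black option $y$ of $\omega(v)$, the supply $S(v,y)$ contains a full cell.
\end{enumerate}

\begin{lemma}\label{lem:cheap}
Assume (S). Let $p$ be a cell that is not quiet, but whose proper ancestors are all quiet. Then Black can play a spare edge of $p$ or an option edge going down from $p$ so that $\Psi$ changes by at least $-1$.
\end{lemma}
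\begin{proof}
The cell $p$ is half or is a full Black cell. If it is terminal, it is Black and has worth at most $1$, so she plays a spare edge. Otherwise, we choose a remaining vertex $v\in p$ whose label has a Black option. By Lemma~\ref{lem:incentive} and (S), she can play an option edge from $v$ into a full cell with gain at least $-1$. If $p$ is half, Lemma~\ref{lem:effect}(b) applies. If $p$ is full and no remaining white edge enters it, Lemma~\ref{lem:effect}(c) applies.

Suppose that $p$ is full and a remaining white edge enters it. This is a mirror edge, so it enters at the rear, and the parent is a Black cell with a remaining vertex. The parent is quiet, so its labels are integers by Lemma~\ref{lem:incentive}. By Lemma~\ref{lem:structure}(a), the rear has the larger label in $p$. That label is positive because $p$ is not quiet. We can therefore choose the rear as $v$. Then $p$ is not exposed afterwards, and Lemma~\ref{lem:effect}(c) applies.
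\end{proof}

We call this move a \emph{cheap move at $p$}.

\subsection{The strategy}
Black keeps a counter $r_p\in\{0,\dots,2b+1\}$ for each cell $p$, initially $0$. Define the \emph{balance}
\[
Z=\Psi+Y-\sum_p r_p.
\]
She maintains the following invariants, which hold at the start and after each of her moves.
\begin{enumerate}
\item[(I1)] $Z\ge0$.
\item[(I2)] Every remaining white edge going down from a full White cell enters a full cell.
\end{enumerate}
We now list her replies and verify (I1). In Cases 3 and 4 we assume that (S) holds after White's move. Lemmas~\ref{lem:persist} and~\ref{lem:supply} then verify (I2) and (S), by induction on the number of moves played.

\medskip\noindent
\textbf{Case 1.} \emph{White plays an edge going down from a full White cell $p$.}
This is an option edge, and by (I2) it enters a full cell $c$. Black plays the mirror edge. Both cells become spent, and their worths change in total by $-\beta_p-\beta_c=0$.

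\medskip\noindent
\textbf{Case 2.} \emph{White plays a spare edge of a cell $c$ whose parent $p$ is a full White cell.}
The worth of $c$ rises from at most $-1$ to $0$. Since $\beta_p=-\beta_c=1$, the cell $p$ has a black link. Black plays it, which lowers the worth of $p$ by $1$.

\medskip\noindent
\textbf{Case 3.} \emph{White plays the link of a Black cell $c$, or an edge going down from a full Black cell $c$.}
We say that this move is \emph{charged} to the parent $p$ of $c$.
\begin{enumerate}
\item[(i)] Suppose that White's edge goes down from $v\in c$ and $r_p\le2b$. By Lemma~\ref{lem:gain}, $\omega(\bar v)$ has a Black option of the opposite gain. In particular, $c$ is not quiet. By (S), Black can play an option edge of that gain from $\bar v$ into a full cell. She does so and increases $r_p$ by $1$. By Lemma~\ref{lem:effect}(d), the balance has not decreased.
\item[(ii)] Otherwise, White has played the link, or $r_p=2b+1$. The link raises $\Psi$ by at least $1$. If his edge goes down, it changes $\Psi$ by at least $-2b$, by Lemmas~\ref{lem:gain} and~\ref{lem:effect}(a), and Black resets $r_p$ from $2b+1$ to $0$. In both situations, $Z\ge1$.

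If $p$ is unsettled, Black makes a cheap move at the first cell that is not quiet on the path from the root to $p$. If $p$ is settled, she replies as in Case 4.
\end{enumerate}

\noindent
\textbf{Case 4.} \emph{White makes any other move.}
He has moved in $Y$, or played an edge going down from a half cell, a spare edge, or the edge from $\rho$ to its white leaf. Each of these gives $Z\nls0$. For an edge going down, this follows from Lemmas~\ref{lem:gain} and~\ref{lem:effect}(a). A spare edge raises $\Psi$ by at least $1$. The leaf edge changes $\Psi$ by at least $-X$, and it exists only if $-X\nls0$.

Regard $Z$ as the disjunctive sum of $Y$, the labels of the remaining vertices of half cells, and the single integer
\[
N=\sum_{c\text{ full}}\beta_c-\#\{\text{exposed cells}\}-\sum_p r_p
\]
in canonical form. Since $Z\nls0$, this sum has a Black option that is at least $0$. Black imitates it as follows.
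\begin{itemize}
\item If the option is a move in $Y$, she makes that move.
\item Suppose that it replaces $\omega(v)$ by $y$. The cell of $v$ is then not quiet. If that cell is terminal, then $\omega(v)=1$ and $y=0$, and she plays the spare edge at $v$. Otherwise she plays from $v$ into a full cell of $S(v,y)$, and Lemma~\ref{lem:effect}(b) applies.
\item Suppose that it replaces $N$ by $N-1$, so that $N\ge1$ and $Z\ge1$. If some cell is not quiet, she makes a cheap move at such a cell of minimum depth. If all cells are quiet, take a full cell $c$ with $\beta_c=1$, which exists because $N\ge1$. If $c$ were Black, its labels would sum to $2$ and it would not be quiet. Hence it is White and has a black link. She plays this link, at a cost of $1$.
\end{itemize}
In each situation, the new balance is at least $0$.

\subsection{Correctness of the strategy}
We regard the two moves of Case 1 as a single \emph{step}. Every other move is a step by itself. Note that Black plays a mirror edge, or an edge going down from a White cell that was full before the step, only in Case 1.

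\begin{lemma}\label{lem:persist}
As long as Black follows the strategy, (I2) holds after each of her moves, and a settled cell remains settled after each step.
\end{lemma}
\begin{proof}
A white edge going down from a full White cell $p$ enters a White cell $c$ at its front $u$. To violate (I2), a move must delete the rear $\bar u$ of the full cell $c$, while $u$ remains and $p$ stays full. The link deletes $u$, and the mirror edge deletes a vertex of $p$. If White plays an edge going down from $\bar u$, Black's reply in Case 1 deletes $u$. If he plays the spare edge at $\bar u$, her reply in Case 2 deletes both vertices of $p$. Black does not play an edge going down from $c$ while it is full. This proves (I2).

For the second assertion, it suffices to show that a settled cell $c$ is quiet after the next step. This is clear unless $c$ is a full White cell. In that case, a step using its link, a spare edge, or an edge going down from it leaves it spent. So does a step from a full White parent that enters $c$.

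The only other way for $c$ to lose a vertex is that White plays the option edge entering $c$ from a parent that is not a full White cell. This parent is quiet and has a remaining vertex, so its labels are integers. The move leaves only the rear of $c$, whose label is a nonpositive integer by Lemma~\ref{lem:structure}(a). Thus $c$ is still quiet.
\end{proof}

\begin{lemma}\label{lem:supply}
If Black has followed the strategy so far, then (S) holds after each move of White in Case 3 or Case 4.
\end{lemma}
\begin{proof}
Let $v$ be a remaining vertex of an unsettled non-terminal cell $p$, and let $y$ be a Black option of $\omega(v)$. By Lemma~\ref{lem:persist}, $p$ was unsettled after every earlier step. We count the cells of $S(v,y)$ that are no longer full.

None has been entered by its option edge, since $v$ remains. At most one has been entered by a mirror edge, since all these edges contain $\bar v$. Black plays a spare edge of a full Black cell, or an edge going down from it, only as a cheap move. This requires the parent to be settled, so it has not happened in $S(v,y)$. The links and spare edges of Black cells are white and black, respectively. Hence every other loss is caused by a move of White charged to $p$.

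Since $p$ has always been unsettled, each earlier move charged to $p$ in Case 3(ii) was answered by deleting a vertex of a cell on the path from the root to $p$. By Lemma~\ref{lem:structure}(b), this path has at most $2b$ cells, and thus at most $4b$ vertices. So there were at most $4b$ such moves.

Each move charged to $p$ in Case 3(i) increases $r_p$, and $r_p$ is reset only in Case 3(ii). There were therefore at most $(4b+1)(2b+1)$ earlier moves of this kind. Including White's latest move, at most
\[
4b+(4b+1)(2b+1)+1=M-2
\]
moves have been charged to $p$. Thus at most $M-1$ cells of $S(v,y)$ have ceased to be full.
\end{proof}

\begin{lemma}\label{lem:value}
The value of $\Gamma$ is $X+B$.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:persist} and~\ref{lem:supply}, Black has a legal reply to every move of White. The game is finite, so she wins, and $\Gamma\ge X+B$.

Swapping the colors of $\Gamma$ gives the graph constructed for $-X$, with all owners swapped and all labels and bases negated. The same argument yields $-\Gamma\ge-X-B$.
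\end{proof}

\section{BW-Arc Kayles for graphs of treewidth two}\label{sec:main}
In this section, we cancel the integer $B$ while keeping the graph connected. We use the following observation.

\begin{lemma}\label{lem:hub}
Let $W$ be a set of vertices of a graph $F$, each joined by a black edge to a leaf outside $W$. Adding a new vertex $h$, joined to every vertex of $W$ by a black edge, does not change the value of $F$. The same holds for white edges.
\end{lemma}
\begin{proof}
We use induction on the order of $F$. A move in $F$ preserves the hypothesis for the remaining vertices of $W$. By induction, it therefore leads to the same value with or without $h$. The new move $hw$ leads to the same value as playing the black leaf edge at $w$ in $F$, since the resulting graphs differ by an isolated vertex. Thus both players have the same sets of option values in the two graphs.
\end{proof}

\begin{theorem}\label{thm:main}
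Every short game $X$ is equal to a position of BW-Arc Kayles on a connected graph of treewidth at most two, and hence on a planar graph. The graph can be computed from $X$. If the canonical form of $X$ is born by day $b\ge1$ and each of its subpositions has at most $q\ge1$ options, then the graph has $(2qb)^{O(b)}$ vertices.
\end{theorem}
\begin{proof}
If $X$ is an integer, let $F$ consist of $|X|$ disjoint edges, black if $X>0$ and white if $X<0$. Otherwise, let $F$ consist of $\Gamma$ and $|B|$ disjoint edges, white if $B>0$ and black if $B<0$. By Lemma~\ref{lem:value}, $F=X$. Each component of $F$ has a leaf, and we choose one in each.

Add two paths, each consisting of one black edge and one white edge, with middle vertices $w_1$ and $w_2$. Their total value is $*+*=0$. Now apply Lemma~\ref{lem:hub} twice. First, join a new vertex by black edges to $w_1$, $w_2$, and the neighbors of the chosen black leaves. Second, join another new vertex by white edges to $w_1$ and the neighbors of the chosen white leaves. The resulting graph is connected and has value $X$. All these joining edges are bridges, so its treewidth is at most two by Lemma~\ref{lem:structure}(c).

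Each cell has at most $2qM$ children, and the depth is at most $2b$. There are thus at most $(2qM)^{2b+1}$ cells, and $|B|$ is at most this number. Since $M=O(b^2)$, the size bound follows.
\end{proof}

\begin{corollary}
Every position of Colored Arc Kayles, on any graph, is equal to a position without gray edges on a connected graph of treewidth at most two. Every temperature of a short game occurs among these positions.
\end{corollary}

The theorem also transfers to Node Kayles with black and white vertices, in which a player chooses a vertex of his or her color and deletes its closed neighborhood. BW-Arc Kayles on a graph is this game on the line graph. Both are strong placement games, so we obtain the following.

\begin{corollary}
Every short game is equal to a position of Node Kayles with black and white vertices on a line graph. In particular, the class of strong placement games is universal.
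\end{corollary}

\begin{remark}
The vertex cover number cannot replace treewidth in Theorem~\ref{thm:main}. A graph with vertex cover number $\tau$ allows at most $\tau$ moves, so its value is one of the finitely many born by day $\tau$.

Our construction needs cycles, because the two vertices of a cell share their children. It can produce cycles of length five through spare vertices, and its degrees grow with $b$. We do not know whether BW-Arc Kayles remains universal on forests, on bipartite graphs, or on graphs of bounded degree.
\end{remark}

\end{document}
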